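# How Many Learning Rates Does It Take to Learn the Learning Rate?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The LLR algorithm of Koolen, Van Erven and Grünwald plays exponential weights with one learning rate per round. With $K$ experts, it matches the regret of a fixed rate $\eta\le1$ up to a factor of about $\ln(K)\ln(1/\eta)$. We determine how this factor depends on the number of rates played per round. A deterministic learner that mixes $m\le\sqrt{\ln K}$ rates can divide it by $m^2$, up to logarithms of $m$, and no deterministic learner can do better. In particular, LLR's factor is optimal for deterministic tuning. A single *random* rate per round escapes this barrier: it achieves factor $1+\varepsilon$ in expectation and runs in linear time. Both of our algorithms compete with all $\eta\in(0,\infty]$. We also find the size of the smallest sufficient grid of learning rates, which was an open question.

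## 1 Introduction

In round $t$ of the Hedge game [2], a learner chooses a distribution $w_t$ on $K\ge2$ experts, sees their losses $\ell_t\in[0,1]^K$ and pays $h_t=w_t\cdot\ell_t$. Write $L_t=\ell_1+\dots+\ell_t$ and $L_t^*=\min_kL_t^k$. The learner wants small regret $\mathcal R_T=\sum_{t\le T}h_t-L_T^*$. Exponential weights with learning rate $\eta$ plays $w_t^{\eta,k}\propto e^{-\eta L_{t-1}^k}$, and we denote its regret by $\mathcal R_T^\eta$. The limit $\eta=\infty$ is Follow-the-Leader (FTL). Throughout, $\kappa=1+\ln K$.

Classical tunings of $\eta$ minimise an upper bound on the regret [2, 3]. On a given sequence, another rate may do far better. FlipFlop [4] competes with the actual regret of FTL as well, and Koolen, Van Erven and Grünwald [1] extended this to intermediate rates. For fixed parameters, their main result [1, Theorem 3.5] gives LLR the guarantees $\mathcal R_T=O(\mathcal R_T^\infty+\kappa)$ and

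$$\mathcal R_T=O\Big(\kappa\ln(7/\eta)\ln^2\!\big(2\log_2(5/\eta)\big)\,\mathcal R_T^\eta+\kappa/\eta\Big)\qquad\text{for all }\eta\in(0,1].\tag{1}$$

They state the two terms separately, above and below a data-dependent threshold. Above it, their (10), (16c), (25) and (26) bound $\kappa/\eta$ by a multiple of the first term plus $\kappa$, so (1) loses nothing there. We call the factor in front of $\mathcal R_T^\eta$ the *overhead*.

Later methods aggregate over learning rates to obtain the best of a family of regret *bounds* [5, 6, 7]. SMART [8] competes with the actual regret of FTL and with a worst-case bound, within a factor $e/(e-1)$. To our knowledge, (1) is still the best published guarantee in terms of $\mathcal R_T^\eta$ for intermediate $\eta$.

**Main Contribution** An *$m$-rate learner* plays, in each round, a convex combination of at most $m$ distributions $w_t^\eta$. The rates and the coefficients may depend on the past in any way. We prove three results about such learners.

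1. For $m\le\sqrt\kappa$ and fixed $\varepsilon>0$, a deterministic $m$-rate learner achieves, for all $\eta\in(0,\infty)$,
$$\mathcal R_T=O\Big(\frac{\kappa\ln^7(2m)}{m^2}\,(1+|\ln\eta|)^{1+\varepsilon}\,(\mathcal R_T^\eta+1)+\frac{\kappa\ln(2m)}\eta\Big).\tag{2}$$
2. For $m\le(\ln K)/40$, the overhead $\rho(\eta)$ of every deterministic $m$-rate learner obeys the Kraft-type inequality
$$\int_0^\infty\frac{d\eta}{\eta\,\rho(\eta)}\le\frac{6000\,m^2}{\ln K},\tag{3}$$
whatever additive terms (independent of $T$) are allowed. So the gain $m^2$ is optimal.
3. A randomised one-rate learner achieves, for all $\eta\in(0,\infty]$,
$$\mathbb E\,\mathcal R_T\le(1+\varepsilon)\,\mathcal R_T^\eta+O\big(A(\eta)/\varepsilon^3\big).\tag{4}$$
Here $A(\eta)=\kappa/\eta$ for $\eta\le1$, $A(\eta)=\kappa(1+\ln\eta)$ for $1<\eta<\infty$, and $A(\infty)=\kappa$.

**Computational Efficiency** The randomised learner evaluates only the rate that it plays. For fixed $\varepsilon$ it runs in time $O(KT)$, as LLR does. The deterministic learner plays $m$ rates and monitors at most $m^2$.

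**Related Techniques** Budgets on mixability gaps, and the sweep through a grid of rates, come from [4] and [1]. Our deterministic learner adds positive quadrature in the manner of Tchakaloff [9], on a standard graded mesh. The randomised learner uses importance weighting [10] and nested exponential weights [11]. Bounding movement by loss goes back to [12], and trees are used to control movement in [13, 14]. For bandits without movement costs, see [15] for small-loss bounds and [16] for the removal of their logarithmic factors. Our lower bounds use leader swaps, as do [1, Appendix A] and [17].

**Outline** Section 2 defines the algorithms, Section 3 states their guarantees, and Section 4 discusses what remains open. Appendix A proves (3), Appendix B answers the question about grids raised in [1], and Appendix C contains the other proofs. Constants in $O(\cdot)$ are absolute from here on.

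## 2 Two Algorithms for Learning the Learning Rate

### 2.1 The Hedge Setting

For $x\in\mathbb R^K$ let $M^\eta(x)=-\frac1\eta\ln\big(\frac1K\sum_ke^{-\eta x_k}\big)$ and $M^\infty(x)=\min_kx_k$. For finite $\eta$, the gradient $w^\eta(x)$ is the exponential weights distribution. The second derivative in direction $\ell$ is $-\eta\operatorname{Var}_{w^\eta(x)}(\ell)$. Define the *mixability gap* [4] and the remainder by

$$\delta_t^\eta=w_t^\eta\cdot\ell_t-M^\eta(L_t)+M^\eta(L_{t-1}),\qquad G_t^\eta=M^\eta(L_t)-L_t^*.$$

With $\Delta_T^\eta=\sum_{t\le T}\delta_t^\eta$ we have $\mathcal R_T^\eta=\Delta_T^\eta+G_T^\eta$. Parts (a) and (b) below are standard. Part (c) sharpens [1, Lemma 3.3] for large $\eta$.

**Lemma 2.1.** *Let $0<\eta\le\eta'\le\infty$.*

*(a) $0\le\delta_t^\eta\le1$. For finite $\eta$, also $\delta_t^\eta\le\eta\|\ell_t\|_\infty^2/8$.*

*(b) $0\le G_t^\eta-G_t^{\eta'}\le(1/\eta-1/\eta')\ln K$. Hence $\Delta_T^\eta\le\mathcal R_T^\eta\le\Delta_T^\eta+(\ln K)/\eta$.*

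*(c) For finite $\eta'$, $\delta_t^{\eta'}\le(\eta'/\eta)^\kappa\delta_t^\eta$.*

*Proof.* Concavity and monotonicity of $M^\eta$ give $0\le\delta_t^\eta\le1$. The rest of (a) follows from Taylor's formula
$$\delta_t^\eta=\eta\int_0^1(1-u)\operatorname{Var}_{w^\eta(L_{t-1}+u\ell_t)}(\ell_t)\,du.\tag{5}$$
For (b), use $M^\eta(x)=\min_w\{w\cdot x+\mathrm{KL}(w\|\text{uniform})/\eta\}$, where the divergence lies in $[0,\ln K]$.

For (c), let $\gamma=\eta'/\eta$, shift $x$ so that $\min_kx_k=0$, and put $Z(\eta)=\sum_ke^{-\eta x_k}\ge1$. Hölder's inequality gives $Z(\eta)\le K^{1-1/\gamma}Z(\eta')^{1/\gamma}\le\gamma^{\ln K}Z(\eta')$. So $w^{\eta'}(x)\le\gamma^{\ln K}w^\eta(x)$ coordinatewise. Insert this in (5), using $\operatorname{Var}_w(\ell)=\min_c\sum_kw_k(\ell_k-c)^2$. □

### 2.2 Mixing Learning Rates

Cut the grid $\{e^{j/\kappa}:j\in\mathbb Z\}$ into *blocks* of $W\le\kappa$ consecutive rates. We would like to play the average over a block while using only about $\sqrt W$ rates. Approximating the weights is not enough, because the errors could accumulate over time. We therefore approximate the potential and play its exact gradient.

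**Lemma 2.2 (Compression).** *There is an absolute constant $c_0\ge4$ with the following property. Let $S$ be a nonempty subset of a block whose smallest rate is $\eta_0$, and let $F=\sum_{\eta\in S}M^\eta$. There is a smooth $\Phi_S:\mathbb R^K\to\mathbb R$ such that, at every $x$:*

*(i) $|\Phi_S-F|\le1/\eta_0$.*

*(ii) $|\partial^2(\Phi_S-F)|\le|\partial^2F|$ for every directional derivative $\partial$.*

*(iii) $\nabla\Phi_S/|S|$ is a convex combination of at most $c_0\sqrt W\ln^3(2W)$ of the $w^\eta(x)$, $\eta\in S$.*

The construction is in Section C.1. Given $m\le\sqrt\kappa$, take
$$W=\max\Big\{1,\Big\lfloor\frac{m^2}{c_0^2\ln^6(2m^2)}\Big\rfloor\Big\}.$$
Then (iii) uses at most $m$ rates, $W\le m^2$, and $m^2/W=O(\ln^6(2m))$.

The algorithm also takes a measurable target overhead $\rho:(0,\infty)\to(0,\infty]$ satisfying
$$\int_0^\infty\frac{d\eta}{\eta\rho(\eta)}\le\frac{m^2}\kappa.\tag{6}$$
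The *cell* of a block is the set of $\eta$ that round up to a grid point in that block. The block receives weight $\pi=\frac\kappa{m^2}\int_{\rm cell}\frac{d\eta}{\eta\rho(\eta)}$. These weights sum to at most 1.

> **Algorithm 1: MLR$(m,\rho)$.** Run one epoch for each budget $B=1,2,4,\dots$
> 1. Play FTL until its mixability gaps in this epoch sum to at least $B$.
> 2. Give one turn to each block with $\pi B\ge1$ and $\kappa/\eta_0\le B$, in decreasing order of rates. A turn starts with $S$ equal to the whole block. While $S\neq\emptyset$, play $\nabla\Phi_S(L_{t-1})/|S|$, and then remove from $S$ every $\eta$ whose gaps $\delta_t^\eta$ in this turn sum to at least $\pi B$.

For $m=1$ this is a variant of LLR.

### 2.3 Sampling the Learning Rate

Fix $\varepsilon\in(0,1]$ and put $\alpha=\varepsilon/60$. An epoch of the second algorithm has a size $N=2^J\ge4\kappa/\alpha$ and a budget $B=N/\alpha^2$. Let $\tau(y)=e^y$ for $y\le0$ and $\tau(y)=1+y$ for $y\ge0$. The epoch uses the rates
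$$\eta^i=\infty\quad(1\le i\le N/2),\qquad 1/\eta^i=\tau\big((i-3N/4)\alpha/\kappa\big)\quad(N/2<i\le N).$$
The smallest satisfies $\eta^N\le4\kappa/(\alpha N)\le1$.

Place these rates in order on the leaves of a complete binary tree. Given estimates $X_1,\dots,X_N$, leaf $i$ has value $X_i$ if $X_i<B$, and value $\infty$ otherwise. A node at depth $j<J$ whose children have values $U',U''$ has value
$$U=-\frac1{\beta_j}\ln\frac{e^{-\beta_jU'}+e^{-\beta_jU''}}2,\qquad\beta_j=\frac\alpha{\sqrt{Nc_j}},\qquad c_j=2^{j+1}+N2^{-j}.$$
Walking down from the root with probabilities proportional to $e^{-\beta_jU'}$ and $e^{-\beta_jU''}$ defines a distribution $p$ on the leaves. The first term of $c_j$ accounts for estimation and the second for changes in $p$. The rates $\beta_j$ peak halfway down the tree, which makes all sums over depths geometric.

> **Algorithm 2: SLR$(\varepsilon)$.** Start with the smallest admissible $N$ and double it after each epoch.
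> 1. *Warm-up.* Play $\eta^N$ until its gaps in this epoch sum to at least $N$.
> 2. *Search.* Set $Y$ and all $X_i$ to 0. While $Y<B$ and $\min_iX_i<B$, draw $I\sim p$ and play $\eta^I$. Then draw a bit $\xi_t$ with mean $\delta_t^{\eta^I}$, add $\xi_t$ to $Y$, and add $\xi_t/p_I$ to $X_I$.

### 2.4 Run Time and Storage

We count arithmetic operations, exponentials, logarithms and uniform draws at unit cost. SLR computes one weight vector and one gap per round, in time $O(K)$. An alias table [18] samples from $p$ in constant time and takes time $O(N)$ to build.

Since $p$ changes only when $\xi_t=1$, all rebuilding in an epoch costs $O(NB)=O(N^2/\alpha^2)$. By Lemma 2.1(a), the preceding warm-up lasted at least $2\alpha N^2/\kappa$ rounds. The total time is therefore always $O\big(T(K+\kappa/\varepsilon^3)\big)$, and the storage is $O(K+\sqrt{\kappa T/\varepsilon})$.

## 3 Analysis of the Algorithms

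We first bound the cost of a single epoch of each algorithm (Lemmas 3.1 and 3.2). An epoch can end only when every rate that it covers has a large cumulative gap, or a large estimate of it. This ties the budget to $\mathcal R_T^\eta$ and leads to Theorems 3.3 and 3.5.

**Lemma 3.1.** *An epoch of MLR with budget $B$, complete or not, increases the regret by at most $O(B\ln(2W))$.*

The proof is in Section C.2. For SLR, let $p_t$ be the distribution used in round $t$, and let $G_t=(G_t^{\eta^i})_{i\le N}$. The next lemma is proved in Section C.3.

**Lemma 3.2.** *If a search has so far occupied rounds $s,\dots,t$, then for every leaf $i$,*
$$Y+\sum_{r=s}^{t-1}|(p_r-p_{r+1})\cdot G_r|\le\min\{X_i,B\}+12\alpha B+37N.$$

Our first main result is proved in Section C.4.

**Theorem 3.3.** *Let $1\le m\le\sqrt\kappa$, let $\rho$ satisfy (6), and let $\bar\rho(\eta)$ be the supremum of $\rho$ on $[\eta/e,e\eta]$. Then MLR$(m,\rho)$ is a deterministic $m$-rate learner. On every loss sequence it satisfies $\mathcal R_T\le O(\ln(2m))(\mathcal R_T^\infty+1)$ and*
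$$\mathcal R_T\le O\big(\ln^7(2m)\big)\,\bar\rho(\eta)\,(\mathcal R_T^\eta+1)+O\big(\ln(2m)\big)\frac\kappa\eta\qquad\text{for all }\eta\in(0,\infty).$$

The choice $\rho(\eta)=\frac{2\kappa}{\varepsilon m^2}(1+|\ln\eta|)^{1+\varepsilon}$ gives (2). Up to a constant, condition (6) is also necessary, as we show in Appendix A.

**Theorem 3.4.** *Let $1\le m\le(\ln K)/40$ and let $\rho:(0,\infty)\to(0,\infty]$ be measurable. Suppose that a deterministic $m$-rate learner has, for each $\eta$ with $\rho(\eta)<\infty$, a constant $c(\eta)$ such that $\mathcal R_T\le\rho(\eta)\mathcal R_T^\eta+c(\eta)$ for all $T$ and all losses. Then (3) holds.*

For $m=1$ this shows that the factor $\kappa$ in the overhead of (1) cannot be made $o(\ln K)$. Nor can the square on the iterated logarithm be dropped, since the integral would then diverge. These limits apply to every deterministic tuning, including the practice of playing the rate that has done best so far.

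Randomisation removes both factors. It also retains a second-order bound like that of [1, Theorem 3.6]. See Section C.5 for the proof.

**Theorem 3.5.** *Allow $\ell_t$ to depend on the learner's draws before round $t$. For every $T$ and every $\eta\in(0,\infty]$, SLR$(\varepsilon)$ satisfies*
$$\mathbb E\,\mathcal R_T\le(1+\varepsilon)\,\mathbb E\,\mathcal R_T^\eta+14\,A(\eta)/\alpha^3,\qquad\alpha=\varepsilon/60.$$
*Moreover, $\mathbb E\,\mathcal R_T\le O(\varepsilon^{-3})\big(\mathbb E\sqrt{\kappa V_T}+\kappa\big)$, where $V_T=\sum_{t\le T}\operatorname{Var}_{w_t}(\ell_t)$.*

On a fixed loss sequence $\mathcal R_T^\eta$ is not random, so (4) holds for the best $\eta$ in hindsight.

## 4 Discussion

The overhead of LLR is the price of committing to one predictable learning rate. Mixing $m$ rates lowers this price quadratically, and drawing the rate at random removes it.

Our results have limitations. The constants are large, and we have not optimised the additive terms. The guarantee for SLR holds in expectation, and SLR needs more storage than LLR. Theorems 3.3 and 3.4 match up to a constant for each fixed $m$, but in general they differ by $\ln^7(2m)$. We leave open whether this factor can be removed, and whether the gain $m^2$ is possible for a learner that also *monitors* only $m$ rates per round.

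# Additional Material

## A Hard Data for Deterministic Learners

We prove Theorem 3.4. The data force the learner to spread its weight over $5m$ groups of experts of very different sizes. With only $m$ rates, it must then put weight on a group that matters only in a narrow window of rates, and we attack that group.

### A.1 The Data

Let $n=5m$, $\theta=1/(4n)$ and $s=\lfloor K^{1/n}\rfloor$. Then $s\ge1600$ and $\ln s\ge(\ln K)/(10m)$. Form groups $i=0,\dots,n-1$, each consisting of two halves of $s^i$ experts. This uses at most $s^n\le K$ experts, and the others belong to no group.

Fix $b<\infty$ and put $\Gamma=6000m^2/\ln K$. Choose $\sigma\in(0,1/2]$ with $3b\sigma/(2\theta)\le\Gamma$. In round 1, one half of each group gets loss $\sigma$ and all other experts get 0. From then on, the halves of group $i$ will always have cumulative losses $x_i$ and $x_i+\sigma$ for some $x_i$. The mass $\mu_i(\eta)$ that a finite rate $\eta$ puts on group $i$ therefore satisfies
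$$\mu_j(\eta)/\mu_i(\eta)=s^{j-i}e^{-\eta(x_j-x_i)}.\tag{7}$$

In round $t\ge2$ the learner plays $\sum_{a\le m}\lambda_aw_t^{\eta_a}$, where we allow $\eta_a\in[0,\infty]$. Put $y_{ia}=\lambda_a\mu_i(\eta_a)$ and $y_i=\sum_ay_{ia}$.

**Shift.** If some $y_i<2\theta$, give loss 0 to group $i$ and loss $\sigma$ to all other experts.

**Swap.** Otherwise, call $j$ *inner for $a$* if both $\sum_{i<j}y_{ia}\ge\theta$ and $\sum_{i>j}y_{ia}\ge\theta$. Choose a group $j$ with
$$y_j\le20\theta\qquad\text{and}\qquad\sum_{a:\ j\text{ inner for }a}y_{ja}\ge\theta.\tag{8}$$
Give loss $2\sigma$ to its better half, 0 to its worse half, and $\sigma$ to all other experts.

Such a group exists. For each $a$, mark the last $j$ with $\sum_{i<j}y_{ia}<\theta$ and the first $j$ with $\sum_{i>j}y_{ia}<\theta$. Also mark the groups with $y_j>20\theta=1/m$, of which there are fewer than $m$. At least $2m$ groups stay unmarked. For each $a$, the unmarked groups that are not inner for $a$ have $\sum_jy_{ja}<2\theta$. By averaging, some unmarked $j$ receives less than $\theta$ from the $a$ for which it is not inner. Since $y_j\ge2\theta$, it satisfies (8).

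### A.2 Proof of Theorem 3.4

Let $u$ give mass $1/n$ to each group, uniformly within the group. Put $e_t=(w_t-u)\cdot\ell_t$ and $E_T=\sum_{t=2}^Te_t$. Since $u\cdot L_T\ge L_T^*$, we have $\mathcal R_T\ge E_T-1$. We claim that
$$\int_0^b\delta_t^\eta\,\frac{d\eta}\eta\le\Gamma e_t\qquad\text{for all }t\ge2.\tag{9}$$

A shift has $e_t=\sigma(1/n-y_i)\ge2\theta\sigma$. A swap adds $\sigma$ to all cumulative losses and permutes them. So for a swap,
$$\delta_t^\eta=\sigma\mu_j(\eta)\tanh(\eta\sigma/2),\qquad e_t=\sigma\sum_ay_{ja}\tanh(\eta_a\sigma/2).\tag{10}$$
Among the $a$ for which $j$ is inner, take one with the smallest rate $\eta_*$. By (8), $e_t\ge\frac13\theta\sigma\min\{\eta_*\sigma,1\}$.

For a shift, or a swap with $\eta_*\sigma\ge1$, we thus have $e_t\ge\theta\sigma/3$. Lemma 2.1(a) bounds the integral in (9) by $b\sigma^2/2$, so (9) holds by the choice of $\sigma$.

Now consider a swap with $\eta_*\sigma<1$. As $j$ is inner for $a$, there are $i<j<k$ with $y_{ia}\ge\theta2^{i-j}$ and $y_{ka}\ge\theta2^{j-k}$. Together with $y_{ja}\le20\theta$, this gives
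$$\mu_j(\eta_*)/\mu_i(\eta_*)\le40^{j-i},\qquad\mu_j(\eta_*)/\mu_k(\eta_*)\le40^{k-j}.$$
By (7), the first inequality implies
$$\eta_*(x_j-x_i)\ge\ln(s/40)\ge1.\tag{11}$$
Also by (7), the ratio $\mu_j/\mu_i$ at $\gamma\eta_*$ is $s^{(j-i)(1-\gamma)}$ times the $\gamma$-th power of the ratio at $\eta_*$. The same holds with $k$ in place of $i$. Using $i$ for $\gamma\ge1$ and $k$ for $\gamma\le1$, we get
$$\mu_j(\gamma\eta_*)\le\min\{1,40^\gamma s^{-|\gamma-1|}\}\le\min\{1,40\,s^{-|\gamma-1|/2}\}.$$
The integral over $\gamma$ is at most $4(1+\ln40)/\ln s\le20/\ln s$. So (10) gives
$$\int_0^\infty\delta_t^\eta\,\frac{d\eta}\eta\le\frac{\sigma^2}2\int_0^\infty\mu_j(\eta)\,d\eta\le\frac{10\sigma^2\eta_*}{\ln s}\le\frac{30e_t}{\theta\ln s}\le\Gamma e_t.$$
This proves (9).

Next, $E_T\to\infty$. This is clear if there are infinitely many shifts, because all $e_t\ge0$ for $t\ge2$. Otherwise the differences $x_j-x_i$ are eventually constant. Then (11) keeps $\eta_*$, and hence $e_t$, bounded away from 0.

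The hypothesis and Lemma 2.1(b) now give $\liminf_T\Delta_T^\eta/E_T\ge1/\rho(\eta)$ for every $\eta$. By (9), $\int_0^b\Delta_T^\eta\,d\eta/\eta\le\Gamma E_T+b/8$. Fatou's lemma yields $\int_0^bd\eta/(\eta\rho(\eta))\le\Gamma$, and $b$ was arbitrary. □

## B The Smallest Sufficient Grid

Section 4 of [1] asks how small a set of rates can be if its best regret must always approximate the best regret over a whole range. Call a finite set $\mathcal E\subset(0,\infty]$ *$C$-sufficient for $[a,b]$* if there is a constant $c$ such that
$$\min_{\eta\in\mathcal E}\mathcal R_T^\eta\le C\min_{\eta\in[a,b]}\mathcal R_T^\eta+c\qquad\text{for all }T\text{ and all losses}.$$

**Theorem B.1.** *Let $0<a<b<\infty$ and $2\le C\le\sqrt{K-2}/8$. The smallest $C$-sufficient set for $[a,b]$ has size $\Theta\big(1+\ln(K)\ln(b/a)/\ln C\big)$.*

So the density of LLR's grid is optimal up to a constant factor.

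*Proof.* By Lemma 2.1, $\mathcal R_T^{\eta'}\le C\mathcal R_T^\eta$ whenever $1\le\eta'/\eta\le C^{1/\kappa}$. A geometric grid therefore gives the upper bound.

Define $\gamma$ by $(K-2)^{1-1/\gamma}=8C$, so that $\ln\gamma\le2\ln(8C)/\ln(K-2)$. For the lower bound it suffices to show that $\mathcal E$ meets $[\eta_0,\gamma\eta_0)$ for every $\eta_0\in[a,b]$. If it does not, then $\mathcal E\subset(0,\eta_1]\cup[\gamma\eta_0,\infty]$ for some $\eta_1\in(0,\eta_0)$. Fix a large $R$ and let $\sigma=1/2$.

We use two moves. First, any nonnegative vector can be added to the cumulative losses while increasing $\Delta^{\eta_0}$ by at most 1. By Lemma 2.1(a), it suffices to take many equal small steps. Second, if experts 1 and 2 are $\sigma$ apart, they can be swapped as in Appendix A. The gap is then $\sigma\mu(\eta)\tanh(\eta\sigma/2)$, where $\mu(\eta)$ is their total weight.

*Large rates.* Place the pair at $0$ and $\sigma$, and the other experts at $\ln(K-2)/(\gamma\eta_0)$. Then $\mu(\eta)\ge1/2$ for $\eta\ge\gamma\eta_0$, whereas $\mu(\eta_0)\le1/(4C)$. Make $\lceil2R/(\sigma\tanh(\eta_0\sigma/2))\rceil$ swaps. This gives $\Delta^\eta\ge R$ for all $\eta\ge\gamma\eta_0$ and adds at most $R/(2C)+1$ to $\Delta^{\eta_0}$.

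*Small rates.* Choose $\eta_2\in(0,\eta_1]$ with $\ln(K/(K-2))/\eta_2>R$. Move the pair to $D$ and $D+\sigma$ above the other experts. For large $D$ we have $G^\eta\ge G^{\eta_2}\ge R$ for all $\eta\le\eta_2$, and swaps preserve this. A swap now has gap at least $z=\sigma\tanh(\eta_2\sigma/2)e^{-\eta_1D}/K$ for every $\eta\in[\eta_2,\eta_1]$. Its gap for $\eta_0$ is at most $e^{-\eta_0D}$. For large $D$, making $\lceil R/z\rceil$ swaps adds at most 1 to $\Delta^{\eta_0}$.

Every rate in $\mathcal E$ now has regret at least $R$, while $\mathcal R_T^{\eta_0}\le R/(2C)+4+(\ln K)/\eta_0$. For large $R$ this contradicts sufficiency. □

## C Proofs

### C.1 Proof of Lemma 2.2

If $|S|\le2$, take $\Phi_S=F$. Otherwise rescale $x$ so that $\eta_0=1$. The rates then lie in a subinterval of $[1,e]$ of length at most $eW/\kappa$, and they are at least $1/\kappa$ apart.

Let $\partial$ be the derivative in $x$ along a direction $\ell$. Write
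$$\varphi(\eta)=\ln\sum_ke^{-\eta x_k}=\ln K-\eta M^\eta,\qquad h^\eta=w^\eta\cdot\ell,\qquad v^\eta=\operatorname{Var}_{w^\eta}(\ell),\qquad s^2=\sum_{\eta\in S}v^\eta.$$
Then $\partial M^\eta=h^\eta$, $\partial^2M^\eta=-\eta v^\eta$ and $s^2\le|\partial^2F|$.

**Step 1: few intervals are bent.** Build a binary tree of open intervals, with root $(\min S,\max S)$. A node $I=(a,b)$ is split at a median $c=c(I)$ of $S\cap I$. Each of $(a,c)$ and $(c,b)$ is a child if it meets $S$. The tree has fewer than $W$ nodes and $O(\ln W)$ levels. Every point of $S$ except the two extremes is $c(I)$ for exactly one $I$.

Define the *bend* of $I$ by
$$\Lambda_I(x)=(b-a)\Big(\frac{\varphi(b)-\varphi(c)}{b-c}-\frac{\varphi(c)-\varphi(a)}{c-a}\Big).$$
As a linear functional of $\varphi$, it has coefficients $O(W)$ and vanishes on affine functions.

By convexity, $0\le\Lambda_I\le(b-a)(\varphi'(b)-\varphi'(a))$. For $\eta\ge1$, the quantity $-\varphi'(\eta)=w^\eta\cdot x$ lies between $\min_kx_k$ and $\min_kx_k+\ln K$. The intervals on one level are disjoint, so Cauchy–Schwarz gives $\sum_I\sqrt{\Lambda_I}\le\sqrt{eW}$ on each level. Hence
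$$\#\{I:\Lambda_I>1/40\}=O(\sqrt W\ln W).\tag{12}$$

**Step 2: flat intervals are analytic.** Call $I$ *flat* at $x$ if $\Lambda_I\le1/20$, and assume this for the present step. Let $\chi$ be the affine function that agrees with $\varphi$ at $a$ and $b$. The function $\psi=\chi-\varphi$ is concave and vanishes at both ends. So on $[a,b]$,
$$0\le\psi\le\psi(c)\,\frac{b-a}{\min\{c-a,b-c\}}\le\Lambda_I.$$

Write $\eta=\frac{a+b}2+z\frac{b-a}2$ and $Z_k=-\frac12\big((b-a)x_k+\varphi(b)-\varphi(a)\big)$. Let $\mathsf E$ denote expectation over $k\sim P=w^{(a+b)/2}$, and put $\nu=e^{\psi((a+b)/2)}\in[1,e^{1/20}]$. Then
$$e^{-\psi(\eta)}=\mathsf Ee^{zZ}/\nu,\qquad w_k^\eta=P_ke^{zZ_k}/\mathsf Ee^{zZ},\qquad\mathsf Ee^{\pm Z}=\nu.$$
By Cauchy–Schwarz,
$$\mathsf E(e^{|Z|}-1)=\mathsf E\big[e^{|Z|/2}\cdot2\sinh(|Z|/2)\big]\le\sqrt{2\nu\cdot2(\nu-1)}<\tfrac12.$$
So $|\mathsf Ee^{zZ}-1|<1/2$ for all complex $|z|\le1$. Thus $\psi$ and $w^\eta$ extend analytically to this disc. There they satisfy $|\psi|\le1$ and $|w_k^\eta|\le3(w_k^a+w_k^b)$.

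By Jensen's inequality, $\sum_k\min\{w_k^a,w_k^b\}=\mathsf Ee^{-|Z|}/\nu\ge1/2$. This implies $(h^a-h^b)^2\le4(v^a+v^b)$. Since $a,b\in S$, it follows that $\sum_k(w_k^a+w_k^b)(\ell_k-h^a)^2\le5s^2$. On the whole disc we therefore have
$$M^\eta-\frac{\ln K-\chi(\eta)}\eta=O(1),\qquad h^\eta-h^a=O(s),\qquad\eta v^\eta=O(s^2),\tag{13}$$
and all three functions are analytic. As $\partial\varphi=-\eta h^\eta$ and $\partial^2\varphi=\eta^2v^\eta$, we also get $\partial^k\Lambda_I=O(Ws^k)$ for $k=1,2$.

**Step 3: quadrature.** For any node $I$, let $F_I$ be the sum of $M^\eta$ over the points of $S\cap I$ other than $c(I)$. These points have $1-|z|\ge1/(2W)$. Sort them into $O(\ln W)$ classes, by the sign of $z$ and the integer $j$ with $2^{-j-1}<1-|z|\le2^{-j}$.

Each class lies in an interval whose radius is one third of the distance from its centre to the unit circle. On that interval, an analytic function bounded by 1 on the disc is within $3^{-q}$ of its Taylor polynomial of degree $q$.

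By Carathéodory's theorem, the counting measure on a class can be replaced by a nonnegative measure on at most $q+2$ of its points, with the same integrals of $1/\eta,1,\eta,\dots,\eta^q$. These measures do not depend on $x$. Let $Q_I$ be the integral of $M^\eta$ against their sum. Put $e_I=Q_I-F_I$ and $\zeta=W3^{-q}$. The terms subtracted in (13) are integrated exactly, so wherever $I$ is flat,
$$\partial^ke_I=O(\zeta s^k)\qquad(k=0,1,2).$$

**Step 4: gluing.** Fix a smooth $g:\mathbb R\to[0,1]$ that equals 1 up to $1/40$ and 0 from $1/20$ on. Let $g_I=g(\Lambda_I)$, and let $r_I$ be the product of $1-g_{I'}$ over the strict ancestors $I'$ of $I$. Define
$$\Phi_S=F+\sum_Ir_Ig_Ie_I.$$
The function $g_I$ and its derivatives vanish unless $I$ is flat. So $\partial^kg_I=O((Ws)^k)$ everywhere, and $\partial^k(r_Ig_I)=O((W^2s)^k)$. Hence $\partial^k(\Phi_S-F)=O(W^5\zeta s^k)$ for $k\le2$. Choose $q=O(\ln W)$ so that $W^5\zeta$ is below a sufficiently small absolute constant. This gives (i) and (ii).

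The point $c(I)$ occurs in $F_{I'}$ exactly when $I'$ is a strict ancestor of $I$. The sum of $r_{I'}g_{I'}$ over these ancestors is $1-r_I$. Therefore
$$\nabla\Phi_S=\Big(w^{\min S}+w^{\max S}+\sum_Ir_Iw^{c(I)}\Big)+\sum_Ir_Ig_I\nabla Q_I+\sum_Ir_I\theta_I\nabla g_I.$$
Here $\theta_I$ is $e_I$ minus a sum, over the strict descendants $I'$ of $I$, of the terms $g_{I'}e_{I'}$ with coefficients in $[0,1]$. So $\theta_I=O(W\zeta)$ whenever $g'(\Lambda_I)\ne0$.

The vector $\nabla g_I=g'(\Lambda_I)\nabla\Lambda_I$ combines $w^a,w^b,w^c$ with coefficients $O(W)$ that sum to zero. Each of these three vectors has coefficient at least $r_I$ in the bracket, because $a$ and $b$ are extremes of $S$ or medians of ancestors. The last sum thus changes each coefficient in the bracket by a fraction $O(W^3\zeta)<1$.

All coefficients are therefore nonnegative, and they sum to $|S|$. Only nodes with $r_I>0$ contribute. Each such node is the root or a child of a node counted in (12), and it contributes $O(\ln^2W)$ rates. This proves (iii). □

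### C.2 Proof of Lemma 3.1

The FTL rounds contribute at most $B+1$. Now consider the turn of a block with weight $\pi$ and smallest rate $\eta_0$. Let $\Psi_S(x)=\Phi_S(x)/|S|-\min_kx_k$. Taylor's formula, Lemma 2.2(ii) and (5) give
$$\mathcal R_t-\mathcal R_{t-1}\le\frac2{|S|}\sum_{\eta\in S}\delta_t^\eta+\Psi_S(L_t)-\Psi_S(L_{t-1}).$$

Order the rates of the block by time of removal, with those not yet removed last. The $k$-th rate from the end was present only while $|S|\ge k$. Its gaps in this turn sum to at most $\pi B+1\le2\pi B$. So the first terms sum to $O(\pi B\ln(2W))$.

By Lemma 2.1(b), $G_t^\eta$ varies by at most $W/\eta_0$ over the block. By Lemma 2.2(i), $\Psi_S(L_t)$ is within $1/\eta_0$ of the average of $G_t^\eta$ over $S$. It is therefore within $2W/\eta_0$ of $G_t^{\eta_0}$. Removing one rate from a set of size $k\ge2$ changes it by at most $(W/k+2)/\eta_0$. So a turn occupying rounds $s+1,\dots,t$ contributes at most
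$$G_t^{\eta_0}-G_s^{\eta_0}+O(\ln(2W))\,(\pi B+W/\eta_0).$$

Now sum over the turns. As $\eta_0$ decreases from turn to turn, Lemma 2.1(b) bounds the sum of the $G$ terms by the last $G_t^{\eta_0}$, which is at most $B$. The weights $\pi$ sum to at most 1. The values $1/\eta_0\le B/\kappa$ belong to a geometric progression with ratio $e^{-W/\kappa}$. Since $W\le\kappa$, this gives $\sum W/\eta_0\le2B$. □

### C.3 Proof of Lemma 3.2

Summing two geometric series gives $\sum_j\sqrt{c_j}\le7\sqrt N$. Hence
$$\sum_j\frac{\ln2}{\beta_j}\le5\alpha B,\qquad\sum_j\beta_jc_j\le7\alpha.\tag{14}$$
All node values start at 0 and never decrease. The value of a node exceeds that of its best leaf by at most $5\alpha B$. So every finite value is at most $\bar U=(1+5\alpha)B$.

**The number of ones.** Consider a round with $\xi_t=1$. Let $P_j$ be the probability of reaching the depth-$j$ node on the path to $I$, and let $q_j=P_{j+1}/P_j$. Let $a_j\in[0,\infty]$ be the increase in that node's value, and put $y_j=\min\{1,P_ja_j\}$. Then $y_J=1$. For finite $a_{j+1}$,
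$$a_j=-\frac1{\beta_j}\ln\big(1-q_j(1-e^{-\beta_ja_{j+1}})\big)\ge\frac{q_ja_{j+1}}{1+\beta_ja_{j+1}}.$$
This implies $y_j\ge y_{j+1}-\min\{1,\beta_ja_{j+1}\}$, which also holds trivially if $a_{j+1}=\infty$. Consequently
$$1\le a_0+\sum_{j<J}\min\{1,\beta_ja_{j+1}\}.$$

Sum this over the rounds with $\xi_t=1$. The finite increases of a node total at most $\bar U$. Each of the fewer than $2N$ nodes has at most one infinite increase, after which it is never reached. If $X_i<B$, the root value is at most $X_i+5\alpha B$, and so
$$Y\le\min\{X_i,B\}+5\alpha B+\bar U\sum_j2^{j+1}\beta_j+2N.\tag{15}$$
If $X_i\ge B$, then (15) follows from $Y\le B+1$.

**Movement.** Since $\tau$ is 1-Lipschitz, Lemma 2.1(b) shows that $G_r$ varies by at most $N2^{-j}$ below a node of depth $j\ge1$. The same holds for the root, because
$$0\le G_r^{\eta^i}\le\kappa+\alpha N/4\le N.\tag{16}$$

To pass from $p_r$ to $p_{r+1}$, raise the value of leaf $I$ at unit speed to its new value, which may be $\infty$. The root value stays finite, as the search continues after round $r$. Along the way, the depth-$j$ node on the path rises at speed $P_J/P_j$. So $q_j$ changes at speed at most $\beta_jq_jP_J/P_{j+1}=\beta_jP_J/P_j$.

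The derivative of $p\cdot G_r$ with respect to $q_j$ is at most $P_jN2^{-j}$ in absolute value. Thus $p\cdot G_r$ changes at speed at most $P_J\sum_j\beta_jN2^{-j}$. Since $P_J$ is the speed of the root,
$$\sum_{r=s}^{t-1}|(p_r-p_{r+1})\cdot G_r|\le\bar U\sum_j\beta_jN2^{-j}.$$
Add this to (15), and use (14) together with $7\alpha\bar U=7\alpha B+35N$. □

### C.4 Proof of Theorem 3.3

MLR is an $m$-rate learner by the choice of $W$. Let $B$ be the budget in round $T$. By Lemma 3.1, $\mathcal R_T\le O(B\ln(2m))$. If $B\ge2$, the epoch with budget $B/2$ was completed. So in all cases $B\le2\mathcal R_T^\infty+1$, which gives the first bound.

Fix a finite $\eta$ with $\bar\rho(\eta)<\infty$, and round it up to a grid point $\eta'$. The block of $\eta'$ has $\eta_0\ge\eta/e$. Its cell has logarithmic length $W/\kappa\le1$, so $\pi\ge W/(m^2\bar\rho(\eta))$.

Suppose $B\ge2$. If this block had no turn in the previous epoch, then $B/2<\max\{1/\pi,\kappa/\eta_0\}$. If it had a turn, then $\eta'$ was removed, and Lemma 2.1 gives $\pi B/2\le\Delta_T^{\eta'}\le e\mathcal R_T^\eta$. In both cases, and also when $B=1$,
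$$B\le\frac{2e}\pi(\mathcal R_T^\eta+1)+\frac{2e\kappa}\eta.$$
It remains to insert $1/\pi\le O(\ln^6(2m))\,\bar\rho(\eta)$. □

### C.5 Proof of Theorem 3.5

In warm-up rounds, let $p_t$ be the point mass on $N$ and let $\xi_t=\delta_t^{\eta^N}$. Define
$$Q=\sum_{t\le T}\big(\xi_t+p_t\cdot(G_t-G_{t-1})\big).$$
Conditioning on the past and on $\ell_t$ shows that $\mathbb EQ=\mathbb E\mathcal R_T$.

By (16), a warm-up contributes at most $2N+1$ to $Q$. By summation by parts and (16), a search contributes at most $N$ plus the left-hand side of Lemma 3.2. Since $41N\le\alpha B$, an epoch, complete or not, contributes at most
$$\min\{X_i,B\}+13\alpha B\qquad\text{for every leaf }i.\tag{17}$$
Here $X_i$ is the last value in that epoch up to round $T$, or 0 if the search has not begun. A completed epoch has $X_i\ge B$ or $B\le Y\le X_i+13\alpha B$. In both cases $B\le2X_i$.

Fix $\eta$, write $A=A(\eta)$, and call an epoch *large* if $N\ge4A/\alpha$. For finite $\eta$, write $1/\eta=\tau(y)$, so that $A=\kappa(1+|y|)$. In a large epoch the index $i=3N/4+\lfloor y\kappa/\alpha\rfloor$ lies in $(N/2,N]$. As $\ln\tau$ is increasing and 1-Lipschitz, $1\le\eta^i/\eta\le e^{\alpha/\kappa}$. Lemma 2.1(c) then gives $\delta_t^{\eta^i}\le e^\alpha\delta_t^\eta$. For $\eta=\infty$ take $i=1$.

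Let $X$ be the sum of these $X_i$ over the large epochs. Given the past and $\ell_t$, its expected increase in round $t$ is at most $e^\alpha\delta_t^\eta$. So $\mathbb EX\le e^\alpha\,\mathbb E\mathcal R_T^\eta$.

The budgets of the other epochs sum to at most $8A/\alpha^3$, and the first budget is also at most $8A/\alpha^3$. Because budgets double, their total equals the first budget plus twice the sum of all but the last. The total is therefore at most $24A/\alpha^3+4X$. By (17),
$$Q\le X+\frac{8A}{\alpha^3}+13\alpha\Big(\frac{24A}{\alpha^3}+4X\Big)\le(1+52\alpha)X+\frac{14A}{\alpha^3}.$$
The first claim follows from $(1+52\alpha)e^\alpha\le1+\varepsilon$.

For the second claim we use [1, Lemma C.2], which states that $\delta_t^\eta\le\frac{e^\eta-\eta-1}\eta\operatorname{Var}_{w_t^\eta}(\ell_t)$. The coefficient is at most $\eta$ when $\eta\le1$. A completed warm-up of size $N$ therefore has $N\le4\kappa V_T/(\alpha N)$. So the last epoch has size at most $\max\{8\kappa/\alpha,\,4\sqrt{\kappa V_T/\alpha}\}$. By (17), $Q$ is at most $4/\alpha^2$ times this size. Taking expectations completes the proof. □
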